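\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gsub}{\underline{\gamma}}
\newcommand{\Usub}{\underline{\mathcal{U}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{System Type and the 30 dB/Decade Limit in Nonlinear Bode Diagrams of Contracting Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear feedback loop, every integrator steepens the low-frequency asymptote of the sensitivity by 20 dB/decade. We determine what replaces this rule in the nonlinear Bode diagram of Krebbekx, T\'oth and Das, which shows worst-case gains over periodic inputs of all amplitudes. For globally Lipschitz, exponentially contracting systems of type $k\ge1$, the slope of the subharmonic gain lies between $20k$ and $20k+10$ dB/decade. If the plant has a nonlinear static characteristic, no contracting loop with a linear controller acting on reference and output is steeper than 30 dB/decade. We then consider scalar Lur'e plants whose nonlinearity acts on the tracked output, with controllers that pass the circle criterion. A Bode-type integral inequality shows that, given a right half-plane zero or a bandwidth constraint, the limit persists when the controller is retuned for every frequency band. We characterize the achievable slopes by a smoothness condition on the nonlinearity, and show that two integrators attain them. For two integrators and a nonlinearity whose derivative has bounded variation, we obtain the exact asymptote of the sinusoidal gain. In that case we also give a new multiplier that certifies 30 dB/decade, whereas Zames--Falb multipliers cannot certify more than 20.
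\end{abstract}

\begin{IEEEkeywords}
Frequency-domain analysis, Nonlinear control systems, Performance limitations, Integral quadratic constraints
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{oop} shaping for \emph{Linear Time-Invariant} (LTI) systems rests on knowing which Bode diagrams can be achieved. The first rule concerns the system type: with $k$ integrators, polynomials of degree below $k$ are tracked exactly and the sensitivity is $O(\omega^k)$. Right half-plane zeros and finite bandwidth put a price on this attenuation~\cite{bode,fl}, but do not restrict $k$.

For nonlinear systems with periodic steady states, exact frequency-dependent gains have been developed for sinusoids~\cite{pavlov07} and for parametrized input families~\cite{ms}. Krebbekx, T\'oth and Das~\cite{ktd25,ktd} added the \emph{subharmonic gain}, the worst-case gain over periodic inputs with spectrum below $\omega$, in order to describe low-frequency performance. In~\cite{ktd} they bound it using \emph{Integral Quadratic Constraints} (IQCs)~\cite{mr}, and observe in an example that \emph{Zames--Falb} (ZF) multipliers~\cite{zf} reveal the effect of an integrator. These results, and the amplitude-dependent ones in~\cite{ktdc}, give upper bounds for a given controller. They leave open what the true low-frequency asymptote is, how steep it can be made, and whether the available multipliers can detect it.

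The known limitations of nonlinear feedback do not settle these questions. Shamma~\cite{shamma} extended the waterbed effect to nonminimum-phase nonlinear plants. This is a qualitative obstruction that linear plants share. Integral action is known to remove constant errors~\cite{dl}. Bin, Astolfi and Marconi~\cite{bam} showed that exact regulation by smooth finite-dimensional controllers is in general not robust, and~\cite{apm} bounds the error from above for a known period. None of these works gives the best attainable rate over a band of frequencies.

In this paper, we find that rate. For a nonlinear plant under linear control, the rule of 20 dB/decade per integrator stops at 30 dB/decade. The mechanism is as follows. Near a zero crossing, the reference $\omega^{-1}\sin\omega t$ is close to a unit ramp. A linear controller cannot generate the input that keeps a nonlinear plant on every ramp, so a fixed amount of error energy is produced in each period. The reference has energy $\pi\omega^{-3}$ per period, so the gain is at least of order $\omega^{3/2}$. Most of the work lies in making this bound uniform over controllers, and in proving matching upper bounds for all band-limited inputs. As in~\cite{ktd}, all gains are suprema over amplitudes, and we assume global exponential contraction throughout.

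The exponent $3/2$ is a known threshold for composition operators on Sobolev and Besov spaces~\cite{dahlberg,bm,oswald,bls}. From that literature we borrow the use of large ramps as test functions, the role of derivatives of bounded variation, and the splitting of a signal into monotone pieces. Theorem~\ref{thm:char} follows the pattern of the direct and inverse theorems of approximation theory~\cite{devore}. To our knowledge, the results on feedback systems are new.

The contributions are the following.
\begin{itemize}
\item \emph{System Type} (Section~\ref{sec:type}): For multivariable contracting systems, we determine which slopes of the subharmonic gain can occur. We prove the 30 dB/decade limit for statically nonlinear plants under linear control from reference and output.
\item \emph{The Achievable Slope} (Section~\ref{sec:slope}): For scalar Lur'e tracking loops that pass the circle criterion, we prove a Bode-type integral inequality and a necessary and sufficient condition for a slope to be achievable with limited bandwidth.
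\item \emph{Computation of the Asymptote} (Section~\ref{sec:comp}): For two classes of loops with two integrators, we express the asymptote of the sinusoidal gain through the ramp response. For Lur'e loops whose nonlinearity has a derivative of bounded variation, a new IQC lets the test of~\cite{ktd} recover the correct slope.
\end{itemize}
Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:app} treats two examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Conventions}

We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the $H_\infty$-norm. The positive constants $c,C$ may change from line to line, but never depend on $\omega$ or on the input. Asymptotic statements about gains refer to $\omega\downarrow0$, and $\asymp$ means that the ratio stays between two positive constants. A gain of order $\omega^\sigma$ has a slope of $20\sigma$ dB/decade. The second difference of $\phi:\R\to\R$ is
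\[
\delta_v\phi(x):=\phi(x+v)-2\phi(x)+\phi(x-v).
\]

\subsection{Signals}

For a $T$-periodic signal, $\norm{w}^2:=\frac1T\int_0^T|w|^2\dd t$ defines the \emph{Root Mean Square} (RMS) norm. Following~\cite{ktd}, $\Usub_\omega$ is the set of real, possibly vector-valued, signals
\[
w(t)=\textstyle\sum_{0<|n|\le M}\hat w_ne^{j\omega nt/M},\qquad M=1,2,\dots,
\]
with period $T=2\pi M/\omega$. The case $M=1$ gives the set $\mathcal U_\omega$ of sinusoids. By Parseval's identity,
\begin{equation}\label{eq:bern}
\norm{w^{(k)}}\le\omega^k\norm{w},\qquad w\in\Usub_\omega.
\end{equation}
For scalar $0\ne w\in\Usub_\omega$, the zeros of $\dot w$ divide a period into finitely many intervals $I$, called \emph{runs}, on which $w$ is strictly monotone. Let $v_I:=\max_I|\dot w|$. As $\dot w$ vanishes at both ends of a run,
\begin{equation}\label{eq:runs}
\sum_Iv_I^2\le\frac12\int_0^T\Big|\frac{\mathrm d}{\mathrm dt}\dot w^2\Big|\dd t=\int_0^T|\dot w\ddot w|\dd t.
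\end{equation}

\subsection{Systems}

We consider finite-dimensional systems
\begin{equation}\label{eq:sys}
\dot x=f(x,w),\qquad z=g(x,w),
\end{equation}
where $f$ and $g$ are globally Lipschitz and vanish at the origin.

\begin{definition}
The system~\eqref{eq:sys} is \emph{contracting} if there are $C,\lambda>0$ such that any two solutions satisfy, for $t\ge t_0$,
\begin{equation}\label{eq:contr}
|x_1-x_2|(t)\le Ce^{-\lambda(t-t_0)}|x_1-x_2|(t_0)+C\int_{t_0}^te^{-\lambda(t-s)}|w_1-w_2|(s)\dd s.
\end{equation}
\end{definition}

This is an exponential form of convergence~\cite{pavlov06}, and it implies the period preservation assumed in~\cite{ktd}. Let $w$ be continuous on $\R$ with polynomial growth. By~\eqref{eq:contr}, the solutions with $x(t_0)=0$ converge as $t_0\to-\infty$ to the unique solution of polynomial growth. We call it the steady state and denote its output by $Rw$. The map $R$ is time-invariant, and
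\begin{equation}\label{eq:fade}
|Rw_1-Rw_2|(t)\le C|w_1-w_2|(t)+C\int_0^\infty e^{-\lambda s}|w_1-w_2|(t-s)\dd s.
\end{equation}
The sinusoidal and subharmonic gains of~\cite{ktd} are
\[
\gamma_\omega:=\sup_{0\ne w\in\mathcal U_\omega}\frac{\norm{Rw}}{\norm w},\qquad
\gsub_\omega:=\sup_{0\ne w\in\Usub_\omega}\frac{\norm{Rw}}{\norm w}.
\]
By~\eqref{eq:fade} they are bounded, and the RMS response to a sinusoid is continuous in its frequency. Hence $\nu\mapsto\gamma_\nu$ is lower semicontinuous, and $\gamma_\nu\le\gsub_\omega$ for all $\nu\le\omega$.

The \emph{ramp response} $Z(b,v)$ is the value $(Rw)(0)$ for $w(t)=b+vt$. It is globally Lipschitz by~\eqref{eq:fade}, and this input gives $(Rw)(t)=Z(b+vt,v)$.

\begin{lemma}\label{lem:taylor}
Let~\eqref{eq:sys} be contracting, $w\in\Usub_\omega$ and $k\ge1$. Put $z_k(t):=(Rp_t)(t)$, where $p_t$ is the Taylor polynomial of $w$ at $t$ of degree $k-1$. Then $\norm{Rw-z_k}\le C(\omega/\lambda)^k\norm w$, with $C$ independent of $k$. In particular,
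\begin{equation}\label{eq:ramp}
\norm{Rw-Z(w,\dot w)}\le C\omega^2\norm w.
\end{equation}
\end{lemma}
\begin{proof}
Taylor's formula gives $|w-p_t|(t-s)\le\int_0^s\frac{(s-\tau)^{k-1}}{(k-1)!}|w^{(k)}(t-\tau)|\dd\tau$. Inserting this in~\eqref{eq:fade} yields
\[
|Rw-z_k|(t)\le C\lambda^{-k}\int_0^\infty e^{-\lambda\tau}|w^{(k)}(t-\tau)|\dd\tau.
\]
Now apply Minkowski's inequality and~\eqref{eq:bern}.
\end{proof}

\subsection{The Lur'e Tracking Loop}\label{sec:lure}

Our sharpest results concern the scalar loop
\begin{equation}\label{eq:lure}
y=Gu+G_\mathrm d\phi(y),\qquad u=Ke,\qquad e=r-y,
\end{equation}
with input $r$ and output $e$. The transfer functions $G,G_\mathrm d$ are nonzero, rational and strictly proper, and share one realization. The controller $K$ is rational and proper. The function $\phi$ is $L$-Lipschitz with $\phi(0)=0$ and $L>0$; any finite slope interval can be centered in this way by a loop transformation. With $S:=(1+GK)^{-1}$ and $H:=G_\mathrm dS$, the loop equation is $e=Sr-H\phi(r-e)$.

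\begin{definition}
A controller is \emph{admissible} if it internally stabilizes the linear part of~\eqref{eq:lure} and satisfies the circle criterion $\varrho:=L\norm H_\infty<1$.
\end{definition}

For admissible $K$, the bounded real lemma provides a quadratic Lyapunov function for differences of solutions. The loop is therefore contracting, also if a disturbance added to $\phi(y)$ is treated as a second input. For periodic $r$, the loop equation gives
\begin{equation}\label{eq:two}
(1-\varrho)\norm e\le\norm{Sr-H\phi(r)}\le2\norm e.
\end{equation}

We say that $K$ \emph{has $m$ integrators} if it has at least $m$ poles at the origin. As $KS$ and $KH$ are stable, $S$ and $H$ are then $O(s^m)$ at $s=0$.

If an admissible $K$ has one integrator, any number can be added. Indeed, replacing $K$ by $K(1+\epsilon/s)$ multiplies the characteristic polynomial by $s+\epsilon-\epsilon S$, and multiplies $H$ by $s/(s+\epsilon-\epsilon S)$. In the closed right half-plane, $|s+\epsilon-\epsilon S|\ge(1-\epsilon\norm{S/s}_\infty)|s+\epsilon|$. So the new controller is admissible for small $\epsilon>0$.

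\section{System Type in the Nonlinear Bode Diagram}\label{sec:type}

In this section, we relate the low-frequency slope to the response to polynomials, and then show that a nonlinear plant restricts the type. Inputs and outputs may have any dimension.

\subsection{The Possible Slopes}

\begin{definition}
The \emph{type} of a contracting system is the least degree of a polynomial input $p$ with $Rp\not\equiv0$. It is infinite if there is no such input.
\end{definition}

For an LTI system, this is the order of the zero at $s=0$.

\begin{theorem}\label{thm:type}
Let~\eqref{eq:sys} be contracting, of type $k$. If $k=0$, then $\gamma_\omega\asymp\gsub_\omega\asymp1$. If $k=\infty$, then $\gsub_\omega=0$ for small $\omega$. Otherwise, for small $\omega$,
\begin{equation}\label{eq:type}
c\,\omega^{k+1/2}\le\gsub_\omega\le C\omega^k,
\end{equation}
and for $k=1$ the lower bound also holds for $\gamma_\omega$. For every integer $k\ge1$ and $\theta\in[0,\frac12]$, some contracting system has $\gsub_\omega\asymp\omega^{k+\theta}$.
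\end{theorem}

\begin{proof}
If $k=0$, choose $b$ with $Z(b,0)\ne0$ and let $w=b\cos\omega t$. Then $\norm{Z(w,0)}$ is positive and independent of $\omega$, and Lemma~\ref{lem:taylor} with Taylor degree zero gives the claim. If $1\le k<\infty$, then $z_k=0$ in Lemma~\ref{lem:taylor}, which is the upper bound. If $k=\infty$, that bound holds for every order, so $\gsub_\omega=0$ for $\omega<\lambda$.

For the lower bound, let $p(t)=\sum_{i\le k}p_it^i$ satisfy $Rp\not\equiv0$. By a Vandermonde argument, the derivatives of order $0,\dots,2k-1$ at the origin can be prescribed freely for a scalar signal in $\Usub_1$ with $M=k$. Choose such signals with $\psi_i(\tau)=\tau^i+O(\tau^{k+1})$ as $\tau\to0$, and set
\[
w_\omega(t):=\textstyle\sum_{i\le k}p_i\omega^{-i}\psi_i(\omega t).
\]
This signal lies in $\Usub_\omega$, and is a sinusoid if $k=1$. Since $|\psi_i(\tau)|\le C|\tau|^i$, we have $|w_\omega(t)|\le C(1+|t|)^k$, and $w_\omega\to p$ pointwise. Thus $Rw_\omega\to Rp$ pointwise by~\eqref{eq:fade}. By Fatou's lemma, $\int_{-T/2}^{T/2}|Rw_\omega|^2\ge c$ for small $\omega$, while $\int_{-T/2}^{T/2}|w_\omega|^2\le C\omega^{-2k-1}$. This proves~\eqref{eq:type}.

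For the last claim, consider the stable linear filter and Lipschitz output map
\[
p=\frac{s^{k-1}}{(s+1)^{k+1}}w,\qquad q=\dot p,\qquad z=\frac{|q|^{1+\vartheta}}{(p^2+q^2)^{\vartheta/2}}.
\]
Note that $\norm p\le\omega^{k-1}\norm w$. If $\theta<\frac12$, take $\vartheta=\theta$. Integration by parts gives
\[
\int_0^Tz^2\le\int_0^T\frac{|q|^{2+2\theta}}{|p|^{2\theta}}\le\frac{1+2\theta}{1-2\theta}\int_0^T|p|^{1-2\theta}|q|^{2\theta}|\dot q|.
\]
By H\"older's inequality and~\eqref{eq:bern}, $\norm z\le C\omega^{1+\theta}\norm p$. The sinusoidal input with $p=\sin\omega t$ has $z\ge|\omega\cos\omega t|^{1+\theta}$ for $\omega\le1$, which gives the matching lower bound.

If $\theta=\frac12$, take $\vartheta=1$. This system has type $k$, so~\eqref{eq:type} gives the lower bound. On a run $I$ of $p$ we have $\int_Iz^2\dd t\le\int_\R v_I^3(p^2+v_I^2)^{-1}\dd p=\pi v_I^2$. Hence $\norm z^2\le\pi\omega^3\norm p^2$ by~\eqref{eq:runs}.
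\end{proof}

Thus every slope from 20 to 30 dB/decade occurs, but the subharmonic gain of a contracting system never has a slope strictly between 0 and 20, between 30 and 40, between 50 and 60, and so on.

\subsection{The 30 dB/Decade Limit}

Consider a plant $\dot x_\mathrm p=f_\mathrm p(x_\mathrm p,u)$, $y=g_\mathrm p(x_\mathrm p)$, with globally Lipschitz maps that vanish at the origin. Call it \emph{statically linear} if there is a matrix $U_0$ such that, for every $b$, the constant input $u=U_0b$ admits an equilibrium with $y=b$.

\begin{theorem}\label{thm:limit}
Let a plant that is not statically linear be controlled by a finite-dimensional LTI controller with inputs $r$ and $y$. If the closed loop $r\mapsto r-y$ is contracting, then its type is at most one. Hence $\gsub_\omega\ge\gamma_\omega\ge c\,\omega^{3/2}$ for small $\omega$.
\end{theorem}

\begin{proof}
Suppose that the type is at least two, and let $U(b,v)$ be the ramp response of the closed loop with output $u$. For $r=b+\epsilon vt$ we have $y=r$ in steady state, so both inputs of the controller are ramps. Let $A_\mathrm c$ be its state matrix, and write $s^2\det(sI-A_\mathrm c)=s^m\chi(s)$ with $\chi(0)\ne0$. The corresponding differential operator annihilates $u$. In the variable $\tau=\epsilon t$, this reads
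\[
\chi(\epsilon\partial_\tau)\,\partial_\tau^m\,U(b+\tau v,\epsilon v)=0.
\]
Letting $\epsilon\to0$ in the sense of distributions shows that $\tau\mapsto U(b+\tau v,0)$ is a polynomial. It is Lipschitz, hence affine. So $U(\cdot,0)$ is affine on every line and vanishes at zero, which means that $U(b,0)=U_0b$. The steady state for $r=b$ is an equilibrium with $y=b$ and $u=U_0b$, a contradiction. The gain bound follows from Theorem~\ref{thm:type}.
\end{proof}

A nonlinear controller may escape this limit by canceling the nonlinearity. The cancellation must be exact, as the next result shows.

\begin{proposition}
Let two plants of the form in~\eqref{eq:lure} have the same linear part, and nonlinearities $\phi_1\ne\phi_2$ that agree on a half-line. If one globally Lipschitz controller $\dot x_\mathrm c=f_\mathrm c(x_\mathrm c,r,y)$, $u=g_\mathrm c(x_\mathrm c,r,y)$ makes both loops contracting, then at least one of them has type at most one.
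\end{proposition}

\begin{proof}
Otherwise, take a nonconstant ramp $r$ that lies in the half-line for $t\le0$. Both steady states have $y=r$. For $t\le0$, the first is also a solution of the second loop, so the states agree at $t=0$ by~\eqref{eq:contr}. The controller receives the same inputs in both loops, so it produces the same $u$ for $t\ge0$. Therefore $G_\mathrm d$ maps $\phi_1(r)-\phi_2(r)$ to zero from zero initial state. Taking Laplace transforms gives $\phi_1=\phi_2$.
\end{proof}

\section{The Achievable Slope}\label{sec:slope}

The constant in Theorem~\ref{thm:limit} depends on the controller. One might hope to do better by retuning the controller for each band $[0,\omega]$, for example by increasing its order. In this section, we determine what retuning can achieve for the loop~\eqref{eq:lure}.

\subsection{A Bode-Type Integral Inequality}

Let $c_n(a)$ be the Fourier coefficients of $\theta\mapsto\phi(a\sin\theta)/a$. The strength of the harmonics in one octave is measured by
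\[
\beta_N:=\sup_{a>0}\Big(\sum_{n=N}^{2N}|c_n(a)|^2\Big)^{1/2}\le L,
\]
which depends on $\phi$ only.

\begin{theorem}\label{thm:bode}
For every admissible controller, $\omega>0$ and integer $N\ge2$,
\begin{equation}\label{eq:bode}
\frac1\omega\int_0^\omega\ln\gamma_\nu\dd\nu\ \ge\ \ln\beta_N+\min_{N\omega\le\Omega\le2N\omega}\frac1\Omega\int_0^\Omega\ln|H(j\xi)|\dd\xi.
\end{equation}
If $\phi$ is not linear, then $\liminf_{N\to\infty}N^{3/2}\beta_N>0$.
\end{theorem}

\begin{proof}
Apply~\eqref{eq:two} to $r=a\sin\nu t$ and retain the harmonics $N\le|n|\le2N$, to which $Sr$ does not contribute. This gives
\[
\gamma_\nu^2\ge\sum_{n=N}^{2N}|H(jn\nu)|^2|c_n(a)|^2.
\]
Let $B:=\sum_{n=N}^{2N}|c_n(a)|^2$. If $B>0$, concavity of the logarithm yields
\[
\ln\gamma_\nu\ge\tfrac12\ln B+\sum_{n=N}^{2N}\frac{|c_n(a)|^2}{B}\ln|H(jn\nu)|.
\]
The mean of $\ln|H(jn\nu)|$ over $\nu\in[0,\omega]$ equals the mean of $\ln|H(j\xi)|$ over $\xi\in[0,n\omega]$. Averaging over $\nu$ and taking the supremum over $a$ proves~\eqref{eq:bode}.

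If $\phi$ is not linear, it is not a polynomial, since it is Lipschitz. Its distributional Fourier transform is then not supported at the origin. So there are $v>0$ and a Schwartz function $\chi$, with $\hat\chi$ supported in $(1,2)$ and $|\hat\chi|\le1$, such that $\chi*\phi(v\,\cdot)\not\equiv0$. The functions $F_N(t):=\phi(vN\sin(t/N))$ are bounded by $Lv|t|$ and converge to $\phi(vt)$. Hence $\chi*F_N\to\chi*\phi(v\,\cdot)$ pointwise. By Parseval's identity,
\[
\int_{-\pi N}^{\pi N}|\chi*F_N|^2\dd t=2\pi v^2N^3\sum_n|\hat\chi(n/N)|^2|c_n(vN)|^2\le2\pi v^2N^3\beta_N^2.
\]
The left-hand side has a positive limit inferior by Fatou's lemma.
\end{proof}

The left-hand side of~\eqref{eq:bode} involves only the band $[0,\omega]$, while the right-hand side involves a band $N$ times wider. Harmonics thus carry the classical constraints near the crossover frequency down to arbitrarily low frequencies, weakened by at most 30 dB per decade.

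\begin{definition}
A nonempty set $\mathcal K$ of admissible controllers is \emph{bandwidth-limited} if $\inf_{K\in\mathcal K}\int_0^{\Omega_0}\ln|H(j\xi)|\dd\xi>-\infty$ for some $\Omega_0>0$.
\end{definition}

\begin{lemma}\label{lem:limited}
Each of the following sets is bandwidth-limited if it is nonempty:
\begin{enumerate}
\item a single admissible controller;
\item all admissible controllers, if $G$ has a zero $\zeta$ with $\operatorname{Re}\zeta>0$;
\item all admissible controllers with $|GK(j\xi)|\le\frac12(\Omega_0/\xi)^2$ for $\xi\ge\Omega_0$, where $\Omega_0$ is fixed.
\end{enumerate}
\end{lemma}

\begin{proof}
The first case holds because $H$ is rational and nonzero. The others follow from the classical integral relations~\cite{bode,fl}.

In the second case $S(\zeta)=1$, so $G_\mathrm d=H/S$ is analytic at $\zeta$, with a zero there of some order $m\ge0$. The function $F:=LH\,(s+\bar\zeta)^m/(s-\zeta)^m$ is stable, has modulus $L|H|<1$ on the imaginary axis, and takes a nonzero value at $\zeta$ that does not depend on $K$. With $P_\zeta$ the Poisson kernel, the Poisson--Jensen inequality gives
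\[
\ln|F(\zeta)|\le\int_\R P_\zeta(\xi)\ln|LH(j\xi)|\dd\xi\le\Big(\min_{[0,1]}P_\zeta\Big)\int_0^1\ln|LH(j\xi)|\dd\xi.
\]

In the third case $GK$ has relative degree at least two, so $\int_0^\infty\ln|S(j\xi)|\dd\xi\ge0$ by Bode's sensitivity integral. Also $\ln|S(j\xi)|\le(\Omega_0/\xi)^2$ for $\xi\ge\Omega_0$. Hence $\int_0^{\Omega_0}\ln|S(j\xi)|\dd\xi\ge-\Omega_0$, and $H=G_\mathrm dS$ gives the claim.
\end{proof}

\begin{corollary}\label{cor:uniform}
Let $\mathcal K$ be bandwidth-limited. There is $c>0$ such that, for all $K\in\mathcal K$ and $\omega\le\Omega_0/8$,
\begin{equation}\label{eq:uniform}
\gsub_\omega\ge\sup_{\nu\le\omega}\gamma_\nu\ge\exp\Big(\frac1\omega\int_0^\omega\ln\gamma_\nu\dd\nu\Big)\ge c\,\beta_N,\qquad N=\Big\lceil\frac{\Omega_0}{4\omega}\Big\rceil.
\end{equation}
If $\phi$ is not linear, then $\inf_{K\in\mathcal K}\gsub_\omega\ge c\,\omega^{3/2}$ for small $\omega$.
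\end{corollary}

\begin{proof}
We have $[N\omega,2N\omega]\subset[\Omega_0/4,\Omega_0]$. For $\Omega$ in this interval, the mean of the negative function $\ln|LH|$ over $[0,\Omega]$ is at least $\frac4{\Omega_0}\int_0^{\Omega_0}\ln|LH|$. Now apply Theorem~\ref{thm:bode}.
\end{proof}

\subsection{Characterization of the Achievable Slopes}

The achievable slopes turn out to depend on $\phi$ alone, and any fixed admissible controller with two integrators achieves all of them.

\begin{theorem}\label{thm:char}
Let $1\le\sigma<2$, and let $\mathcal K$ be a bandwidth-limited set that contains a controller with two integrators. The following are equivalent.
\begin{enumerate}
\item[(i)] $\inf_{K\in\mathcal K}\sup_{\nu\le\omega}\gamma_\nu=O(\omega^\sigma)$.
\item[(ii)] There is $C$ such that
\begin{equation}\label{eq:smooth}
\int_{-a}^a|\delta_v\phi(x)|^2\dd x\le Cv^{2\sigma}a^{3-2\sigma}\qquad\text{for all }0<v\le a.
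\end{equation}
\item[(iii)] $\gsub_\omega=O(\omega^\sigma)$ for every admissible controller with two integrators.
\end{enumerate}
\end{theorem}

\begin{proof}
That (iii) implies (i) follows from $\gamma_\nu\le\gsub_\omega$.

Assume (i). Taking $\omega=\Omega_0/(4N)$ in~\eqref{eq:uniform} gives $\beta_N\le CN^{-\sigma}$ for large $N$, and hence for all $N\ge1$. Fix $a>0$ and $0<h\le\frac14$. Write $\phi(a\sin\theta)/a=F_1(\theta)+F_2(\theta)$, where $F_1$ contains the harmonics $|n|\le1/h$. Summing over octaves and using $\sigma<2$, we get
\[
\norm{F_1'}\le\norm{F_1''}\le Ch^{\sigma-2},\qquad\norm{F_2}\le Ch^\sigma,
\]
uniformly in $a$. On $[-\frac12,\frac12]$ we have $\phi(ax)/a=F_1(\arcsin x)+F_2(\arcsin x)$. In $L_2[-\frac12,\frac12]$, the second derivative of the first term has norm at most $Ch^{\sigma-2}$, and the second term has norm at most $Ch^\sigma$. So $\delta_h$ applied to either term has norm at most $Ch^\sigma$ in $L_2[-\frac14,\frac14]$. A change of variables gives
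\[
\int_{-a/4}^{a/4}|\delta_{ah}\phi(x)|^2\dd x\le Ca^3h^{2\sigma},
\]
which is~\eqref{eq:smooth} with $(a/4,ah)$ in place of $(a,v)$.

Assume (ii). Let $K$ be admissible with two integrators, $\omega\le1$ and $0\ne r\in\Usub_\omega$. Then $\norm{Sr}\le C\omega^2\norm r$ and $|H(j\xi)|\le C(1-\xi^{-1}\sin\xi)$. By Parseval's identity, $\norm{H\phi(r)}\le C\norm d$, where
\[
d(t):=\int_0^1\big[\phi(r(t+s))-2\phi(r(t))+\phi(r(t-s))\big]\dd s.
\]
Let $d_0$ be obtained by replacing $r(t\pm s)$ with $r(t)\pm s\dot r(t)$. Then $\norm{d-d_0}\le L\omega^2\norm r$. In view of~\eqref{eq:two}, it remains to prove $\norm{d_0}\le C\omega^\sigma\norm r$. Where $\dot r\neq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:d0}
d_0^2\le\frac1{|\dot r|}\int_0^{|\dot r|}|\delta_v\phi(r)|^2\dd v\le|\dot r|\int_0^{|\dot r|}\frac{|\delta_v\phi(r)|^2}{v^2}\dd v.
\end{equation}

Divide the period into $M$ intervals $J$ of length $2\pi/\omega$, and put $a_J:=\max_{i=0,1,2}\max_J\omega^{-i}|r^{(i)}|$. The zeros of $\dot r$ cut $J$ into monotone pieces $I$, with $v_I:=\max_I|\dot r|\le\omega a_J\le a_J$. Substituting $x=r(t)$ in~\eqref{eq:d0} and using~\eqref{eq:smooth}, we get
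\[
\int_Id_0^2\dd t\le\int_0^{v_I}\frac1{v^2}\int_{-a_J}^{a_J}|\delta_v\phi(x)|^2\dd x\dd v\le Cv_I^{2\sigma-1}a_J^{3-2\sigma}.
\]
Either $J$ is a single piece, or $\dot r$ vanishes at an end of each piece and $v_I\le\int_I|\ddot r|$. In both cases $\sum_Iv_I\le2\pi\omega a_J$. As $2\sigma-1\ge1$, it follows that $\int_Jd_0^2\le C\omega^{2\sigma-1}a_J^2$.

Finally, apply $\max_JF^2\le|J|^{-1}\int_JF^2+2\int_J|F\dot F|$ to $F=\omega^{-i}r^{(i)}$. Summing over $J$ and using~\eqref{eq:bern} gives $\sum_Ja_J^2\le C\omega\int_0^Tr^2$. Hence $\norm{d_0}^2\le C\omega^{2\sigma}\norm r^2$, which proves (iii).
\end{proof}

Condition~\eqref{eq:smooth} is easy to test. It always holds for $\sigma=1$, as $|\delta_v\phi|\le2Lv$. For $\sigma>\frac32$, letting $a\to\infty$ forces $\phi$ to be linear. For $\phi(x)=(1+x^2)^{-\theta/2}\sin x$ with $0\le\theta<\frac12$, it holds exactly when $\sigma\le1+\theta$, the critical case being $v=\pi$ and $a\to\infty$.

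If $\phi'$ has finite total variation $V$, then $\delta_v\phi$ is the convolution of $\max(v-|x|,0)$ with the measure $\mathrm d\phi'$. Hence $\int_\R|\delta_v\phi|^2\le\frac23V^2v^3$, and~\eqref{eq:smooth} holds with $\sigma=\frac32$. This covers saturations, dead zones, one-sided springs and $\tanh$. Suppose that such a $\phi$ is not linear, that $G$ has a right half-plane zero, and that some admissible controller has an integrator. Then the results above give
\begin{equation}\label{eq:minimax}
\inf_{K\text{ admissible}}\gsub_\omega\asymp\omega^{3/2}.
\end{equation}
With the same controllers and $\phi=0$, the infimum is $O(\omega^m)$ for every $m$, by Section~\ref{sec:lure}. So an arbitrarily weak nonlinearity changes the order of the best achievable performance.

\section{Computation of the Asymptote}\label{sec:comp}

We now compute the height of the 30 dB/decade asymptote, and then show how to certify its slope with IQCs.

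\subsection{The Exact Asymptote}

We consider contracting systems with a scalar input in one of two classes.
\begin{enumerate}
\item[(A)] The map $f$ is continuous and piecewise affine, with finitely many polyhedral pieces. The state contains two integrators of the output, $\dot\eta_1=\eta_2$ and $\dot\eta_2=z$.
\item[(B)] The system is~\eqref{eq:lure}, the controller is admissible with two integrators, and $\phi'$ has finite total variation.
\end{enumerate}
Class (A) allows any number of outputs and nonlinearities. Let $E(v):=\int_\R|Z(vt,v)|^2\dd t$ be the output energy on the ramp of velocity $v$, and define
\[
\kappa:=\sup_{v>0}\frac{E(v)+E(-v)}{2v^2},\qquad\bar\kappa:=\sup_{v\ne0}\frac{E(v)}{v^2}\le2\kappa.
\]

\begin{theorem}\label{thm:exact}
For a system in class (A) or (B), $\bar\kappa$ is finite, and
\[
\lim_{\omega\downarrow0}\frac{\gamma_\omega^2}{\omega^3}=\frac2\pi\kappa,\qquad\limsup_{\omega\downarrow0}\frac{\gsub_\omega^2}{\omega^3}\le\frac2\pi\bar\kappa.
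\]
If $f$ and $g$ are odd, then $\kappa=\bar\kappa$, so both ratios have the same limit.
\end{theorem}

For odd systems in these classes, sinusoids are therefore the worst band-limited inputs at order $\omega^{3/2}$. The proof uses three lemmas. The first shows that the ramp response is concentrated near the input levels where the dynamics change.

\begin{lemma}\label{lem:local}
In classes (A) and (B), there are $\alpha>0$ and a finite positive measure $\mu$ on $\R$ such that, for $v>0$,
\begin{equation}\label{eq:local}
|Z(x,\pm v)|\le vD_\mu(x,v),\qquad D_\mu(x,v):=\int e^{-\alpha|x-b|/v}\dd\mu(b).
\end{equation}
Moreover, $\lim_{v\downarrow0}Z(b+v\tau,\pm v)/v$ exists for all $b,\tau\in\R$.
\end{lemma}

\begin{proof}
Let $X(b)$ be the equilibrium for the constant input $b$. In both classes $Z(b,0)=0$, so $|Z(b,v)|\le C|v|$.

\emph{Class (A).} Choose finitely many hyperplanes such that $f$ is affine on each cell they define. The graph of $X$ is the zero set of $f$, so it is a polygonal line. Extend each of its segments to a line. Let $B\subset\R$ be a finite nonempty set that contains the breakpoints of $X$, and all values of $b$ at which one of these lines crosses a hyperplane not parallel to it.

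For a component $J$ of $\R\setminus B$ and small $\delta>0$, the open convex set
\[
W_J:=\{(X(b)+\xi,b):b\in J,\ |\xi|<\delta\dist(b,B)\}
\]
meets only hyperplanes parallel to the direction $(X'|_J,1)$. By continuity of $f$, its derivative in this direction is the same in adjacent cells of $W_J$. This derivative is zero, since $f$ vanishes on the graph. So $f(X(b)+\xi,b)$ does not depend on $b$ within $W_J$.

Consider the steady state for $w=b+vt$ with $v\ne0$. Let $\xi(t)$ be its deviation from $X(w(t))$, so that $|\xi|,|\dot\xi|\le C|v|$. Put $t_*:=\dist(b,B)/(2|v|)$. If $t_*$ exceeds a suitable constant, the trajectory stays in $W_J$ for $|t|\le t_*$, and $\xi$ obeys an autonomous equation there. Hence, for $|h|\le1$, the function $X(w(t))+\xi(t+h)$ is another solution with input $w$ on $|t|\le t_*-1$. Applying~\eqref{eq:contr} from $t_0=1-t_*$ gives
\[
|\xi(h)-\xi(0)|\le C|v||h|e^{-\lambda t_*}.
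\]
The $\eta_2$-component of $X$ is zero, so $Z(b,v)=\dot\eta_2(0)$ is a component of $\dot\xi(0)$. Thus $|Z(b,v)|\le C|v|e^{-\lambda t_*}$. For bounded $t_*$, this follows from $|Z|\le C|v|$. So~\eqref{eq:local} holds with $\mu$ a multiple of the counting measure on $B$.

\emph{Class (B).} For $r=x+vt$ we have $Sr=0$. Put $d:=-H\phi(r)=-(H/s^2)\frac{\mathrm d^2}{\mathrm dt^2}\phi(r)$. The impulse response of $H/s^2$ is bounded by $Ce^{-\lambda t}$, after decreasing $\lambda$ if necessary. Therefore
\[
|d(t)|\le C|v|\int e^{-\lambda|x+vt-b|/|v|}\,|\mathrm d\phi'|(b).
\]
The signal $d$ is the error of the loop when the disturbance $\phi(r)-\phi(r-d)$, of modulus at most $L|d|$, is added to $\phi(y)$. By~\eqref{eq:fade},
\[
|Z(x,v)|\le C|d(0)|+C\int_0^\infty e^{-\lambda s}|d(-s)|\dd s.
\]
This gives~\eqref{eq:local} with $\mu=C|\mathrm d\phi'|$ and $\alpha=\lambda/2$.

\emph{Existence of the limit.} The quotient $Z(b+v\tau,\pm v)/v$ is the ramp response at $(\tau,\pm1)$ of the system with $f_v(\xi,w):=f(X(b)+v\xi,b+vw)/v$, and $g_v$ defined likewise. These systems share their Lipschitz constants and the constants in~\eqref{eq:contr}. In both classes, $f$ and $g$ have one-sided directional derivatives everywhere. So $(f_v,g_v)$ converges locally uniformly as $v\downarrow0$, and the limit system inherits~\eqref{eq:contr}. The steady states are bounded by $C(1+|t|)$ and locally equicontinuous. Each of their limit points is a solution of polynomial growth of the limit system, and there is only one such solution.
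\end{proof}

The second lemma compares a slowly accelerating run with a ramp. For $v\ge0$, let $Y(x,v)$ be $Z(x,v)$, or $Z(x,-v)$, or the two stacked in one vector. Put
\[
Q(x,v):=\frac{|Y(x,v)|^2}{v},\qquad Q(x,0):=0,\qquad q:=\sup_{v>0}\frac1{v^2}\int_\R Q(x,v)\dd x.
\]
For a run $I$ of $w$, let $s_I(x)$ be the speed $|\dot w|$ at which the run passes the level $x$, and zero if it does not pass it.

\begin{lemma}\label{lem:run}
In classes (A) and (B), $q$ is finite. For every $\epsilon>0$ there is $C_\epsilon$ such that every run satisfies
\begin{equation}\label{eq:run}
\int_\R Q(x,s_I(x))\dd x\le(q+\epsilon)v_I^2+C_\epsilon\int_I\ddot w^2\dd t.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:local}, $Q(x,u)\le vD_\mu(x,v)^2$ for $u\le v$. Direct integration gives
\begin{equation}\label{eq:D}
\frac1v\int_\R D_\mu(x,v)^2\dd x=\frac1\alpha\iint\Big(1+\frac{\alpha|b-b'|}v\Big)e^{-\alpha|b-b'|/v}\dd\mu(b)\dd\mu(b').
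\end{equation}
This is at most $\mu(\R)^2/\alpha$, and tends to $\alpha^{-1}\sum_b\mu(\{b\})^2$ as $v\downarrow0$. So $q<\infty$, and the left-hand side of~\eqref{eq:run} is at most $Cv_I^2$.

If the claim fails for some $\epsilon$, there are therefore runs $I_n$ of signals $w_n$, with speed profiles $s_n$ and peak speeds $v_n$, such that
\begin{equation}\label{eq:bad}
\int_{I_n}\ddot w_n^2\dd t=o(v_n^2),\qquad\int_\R Q(x,s_n(x))\dd x\ge(q+\epsilon)v_n^2.
\end{equation}
Along a subsequence, either $\inf v_n>0$ or $v_n\to0$. In the first case, let $\mu_1$ be the restriction of $\mu$ to a large compact interval, and let $B=\{0\}$. In the second, let $\mu_1$ be its restriction to a large finite set $B$ of atoms, which is empty if there are none.

In both cases, we can make~\eqref{eq:D} for the measure $\mu-\mu_1$ at $v=v_n$ smaller than $\epsilon/8$ for large $n$. The support of $\mu_1$ lies within distance $O(v_n)$ of $B$. Using $D_\mu^2\le2D_{\mu_1}^2+2D_{\mu-\mu_1}^2$, we can thus fix $\ell$ such that the levels with $\dist(x,B)>\ell v_n$ contribute at most $\epsilon v_n^2/2$ to the second integral in~\eqref{eq:bad}.

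Near $B$, the speed is almost constant. The function $s_n^{3/2}$ is absolutely continuous, and
\[
\int_\R\big|(s_n^{3/2})'\big|^2\dd x=\frac94\int_{I_n}\ddot w_n^2\dd t=o(v_n^2).
\]
For $b\in B$ and $u_n:=s_n(b)$, the Cauchy--Schwarz inequality gives $s_n(x)=u_n+o(v_n)$ uniformly on $|x-b|\le\ell v_n$. Since $Y$ is Lipschitz and $Y(x,0)=0$, the function $Q$ is Lipschitz in $v$, uniformly in $x$. So the window around $b$ contributes
\begin{equation}\label{eq:window}
\int_{|x-b|\le\ell v_n}Q(x,u_n)\dd x+o(v_n^2).
\end{equation}
In the first case there is one window, and~\eqref{eq:window} is at most $(q+o(1))v_n^2$. This contradicts~\eqref{eq:bad}.

In the second case, let $Y_b(\tau):=\lim_{v\downarrow0}Y(b+v\tau,v)/v$. Fatou's lemma on disjoint neighborhoods of the points of $B$ gives $\sum_{b\in B}\int|Y_b|^2\le q$. Pass to a subsequence along which $u_n/v_n$ converges for each $b$. If the limit is zero, then~\eqref{eq:window} is $o(v_n^2)$, because $Q(x,u)\le Cu$. Otherwise, substitute $x=b+u_n\tau$. By bounded convergence,~\eqref{eq:window} is at most $(\int|Y_b|^2+o(1))v_n^2$. Summing over $B$ again contradicts~\eqref{eq:bad}.
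\end{proof}

The third lemma is an auxiliary inequality of Bernstein type. We claim no priority for it, and give a proof to keep the paper self-contained.

\begin{lemma}\label{lem:pos}
A nonnegative trigonometric polynomial $h$ of degree at most $n\ge1$ satisfies $\int_{-\pi}^\pi|h'|\le\frac{2n}\pi\int_{-\pi}^\pi h$.
\end{lemma}

\begin{proof}
By compactness, the ratio $\int|h'|/\int h$ has a maximum $\Lambda$, attained at a nonconstant $h=\sum_k(a_k\cos kt+b_k\sin kt)$. Translate $h$ so that its global maximum is at $t=0$. Then $p(t):=h'(t)\cot(t/2)$ is a trigonometric polynomial of degree at most $n$. It vanishes at all other critical points of $h$, and $p(0)=2h''(0)$.

Since $h'^2\le2h\max|h''|$ and $h(0)>0$, we have $|p|\le C\sqrt h$. Thus $h+\epsilon p+C^2\epsilon^2\ge0$ for all real $\epsilon$, and therefore
\[
\int\operatorname{sgn}(h')\,(h'+\epsilon p')\le\Lambda\int(h+\epsilon p+C^2\epsilon^2),
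\]
with equality at $\epsilon=0$. Comparing first-order terms gives
\[
\Lambda\int p=\int\operatorname{sgn}(h')\,p'=2p(0)=-4\sum_kk^2a_k.
\]
We have $\int p=-2\pi\sum_kka_k$. This number is negative, since integration by parts gives $\int p=\int\frac{h(t)-h(0)}{2\sin^2(t/2)}\dd t$. Hence $\Lambda=\frac2\pi\sum_kk^2a_k/\sum_kka_k$, with a positive denominator.

Finally, the expansion $x(1-x)=\sum_{m\ge1}(1-\cos2\pi mx)/(\pi m)^2$ on $[0,1]$ yields
\[
\sum_ka_k\frac kn\Big(1-\frac kn\Big)=\sum_{m\ge1}\frac{2h(0)-h(2\pi m/n)-h(-2\pi m/n)}{2\pi^2m^2}\ge0.
\]
So $\sum_kk^2a_k\le n\sum_kka_k$, which gives $\Lambda\le2n/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By~\eqref{eq:ramp}, replacing $Rw$ with $Z(w,\dot w)$ changes the gains by $O(\omega^2)$. For $Y(x,v)=Z(x,\pm v)$ we have $\int Q(x,v)\dd x=E(\pm v)$, so $\bar\kappa<\infty$. With the sign chosen to match the direction of a run $I$, the left-hand side of~\eqref{eq:run} equals $\int_I|Z(w,\dot w)|^2\dd t$.

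For $w\in\Usub_\omega$, the nonnegative trigonometric polynomial $\dot w^2$ has frequencies at most $2\omega$. So~\eqref{eq:runs} and Lemma~\ref{lem:pos} give $\sum_Iv_I^2\le\frac2\pi\omega\int_0^T\dot w^2$. Summing~\eqref{eq:run} over the runs and using~\eqref{eq:bern}, we get
\[
\norm{Z(w,\dot w)}^2\le\Big(\frac2\pi(\bar\kappa+\epsilon)\omega^3+C_\epsilon\omega^4\Big)\norm w^2.
\]
This proves the bound on $\gsub_\omega$.

A sinusoid of amplitude $a$ has two runs, with the same speed profile and $v_I=a\omega$, and it has $\int_0^Tw^2=\pi a^2/\omega$. Apply Lemma~\ref{lem:run} to the stacked vector, for which $q=2\kappa$. This gives $\limsup\gamma_\omega^2/\omega^3\le2\kappa/\pi$.

Conversely, fix $v>0$ and take $w=(v/\omega)\sin\omega t$. Fatou's lemma around the two zero crossings gives $\liminf\int_0^T|Z(w,\dot w)|^2\ge E(v)+E(-v)$, while $\int_0^Tw^2=\pi v^2/\omega^3$. Taking the supremum over $v$ proves the limit. If $f$ and $g$ are odd, then $E(v)=E(-v)$, and the last claim follows from $\gamma_\omega\le\gsub_\omega$.
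\end{proof}

\subsection{Certifying the Slope via IQCs}

Multipliers that use only a slope restriction cannot detect this asymptote. The reason is the following example.

\begin{proposition}\label{prop:sin}
In~\eqref{eq:lure}, let $\phi=L\sin$ and let $K$ be admissible with an integrator. Then $\gamma_\omega\asymp\gsub_\omega\asymp\omega$.
\end{proposition}

\begin{proof}
As $S(0)=H(0)=0$, we have $Z(\cdot,0)=0$, and Theorem~\ref{thm:type} gives the upper bound. By Corollary~\ref{cor:uniform} and~\eqref{eq:ramp}, $Z(b,v)\ne0$ for some $b$ and some $v\ne0$. Adding $2\pi$ to $r$, and the corresponding equilibrium of the linear part to the state, adds $2\pi$ to $y$ and maps solutions to solutions. So $Z$ is $2\pi$-periodic in $b$.

Take $r=(v/\omega)\sin\omega t$. By continuity, there are an interval $J$ around $b$ and $\theta_0>0$ such that $|Z(r,\dot r)|\ge c$ whenever $|\omega t|\le\theta_0$ and $r\in J+2\pi\mathbb Z$. During this time span, $r$ traverses at least $c/\omega$ copies of $J$ at speed at most $|v|$. Hence $\norm{Z(r,\dot r)}\ge c$, and~\eqref{eq:ramp} gives $\gamma_\omega\ge c\,\omega$.
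\end{proof}

Consequently, any gain bound for such a loop that is valid for all odd $L$-Lipschitz functions is at least $c\,\omega$. This includes all bounds from ZF multipliers, of any order. Multipliers tailored to the rectifier have been built from its sign and complementarity properties~\cite{nhds}. We instead use the variation of the derivative, in an explicit rational form of the composition estimates studied in~\cite{bm,oswald,bls}. For $p>0$, let
\[
\Psi_1(s):=\frac{\sqrt2\,s}{s+p},\qquad\Psi_2(s):=\frac{\sqrt{24}\,s^2}{(s+p)(2s+p)}.
\]

\begin{theorem}\label{thm:iqc}
Let $\phi$ be $L$-Lipschitz with $\phi(0)=0$, and let $\phi'$ have total variation $V<\infty$. Every locally square-integrable periodic $u$ satisfies
\begin{equation}\label{eq:curv}
\norm{\Psi_2\phi(u)}\le L\norm{\Psi_2u}+V\sqrt{\norm{\Psi_1u}\,\norm{\Psi_2u}}.
\end{equation}
The same holds for $u\in L_2$ with the $L_2$-norm. Hence, for each $\epsilon>0$, $\phi$ satisfies the IQC with multiplier
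\begin{equation}\label{eq:mult}
\Pi_\epsilon=\begin{pmatrix}m_\epsilon&0\\0&-|\Psi_2|^2\end{pmatrix},\qquad m_\epsilon:=\epsilon V^2|\Psi_1|^2+\Big(2L^2+\frac{V^2}\epsilon\Big)|\Psi_2|^2.
\end{equation}
\end{theorem}

\begin{proof}
First let $(u_n)$ be a sequence in $\ell_2(\mathbb Z)$, and let $\Delta$ be the forward difference. Put $d_n:=u_{n+1}-u_n$, and write $\phi(u_{n+1})-\phi(u_n)=\ell_nd_n$ with $|\ell_n|\le L$. Then $(\Delta^2\phi(u))_n=\ell_{n+1}d_{n+1}-\ell_nd_n$, so
\[
|(\Delta^2\phi(u))_n|\le L|d_{n+1}-d_n|+\rho_n,\qquad
\rho_n:=\begin{cases}|\ell_{n+1}-\ell_n||d_n|,&d_nd_{n+1}>0,\\0,&\text{otherwise.}\end{cases}
\]
On a maximal block of indices where $d_n$ has one strict sign, the $\ell_n$ are means of $\phi'$ over consecutive intervals. Their variation on the block is thus at most $V$, and $\sum_n\rho_n^2\le V^2\sum_{\text{blocks}}\max d_n^2$. The total variation of the sequence $d_n|d_n|$ is at least $2\sum_{\text{blocks}}\max d_n^2$. It is at most $\sum_n(|d_n|+|d_{n+1}|)|d_{n+1}-d_n|\le2\norm d\norm{\Delta d}$. In the $\ell_2$-norm, we obtain
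\begin{equation}\label{eq:disc}
\norm{\Delta^2\phi(u)}\le L\norm{\Delta^2u}+V\sqrt{\norm{\Delta u}\,\norm{\Delta^2u}}.
\end{equation}

By the Minkowski and Cauchy--Schwarz inequalities, an inequality of this form is preserved on taking $L_2$-norms over a parameter. Taking $u_n=u(t+nh)$ with $t\in[0,h)$ proves~\eqref{eq:disc} on $L_2(\R)$, with $\Delta$ the difference of step $h$. Truncating a periodic signal to a growing number of periods proves it for the RMS norm. Now take $L_2$-norms over $h>0$ with weight $pe^{-ph}$. Since
\[
\int_0^\infty pe^{-ph}|e^{j\xi h}-1|^{2i}\dd h=|\Psi_i(j\xi)|^2,\qquad i=1,2,
\]
this gives~\eqref{eq:curv}. Squaring, and using $(a+b)^2\le2a^2+2b^2$ and $2ab\le\epsilon a^2+b^2/\epsilon$, gives~\eqref{eq:mult}.
\end{proof}

The subharmonic test of~\cite[Sec.~IV]{ktd} concludes $\gsub_\omega\le\gamma$ from the frequency-domain inequality $|e|^2+\sum_l\tau_l\sigma_l\le\gamma^2|r|^2$, where the $\sigma_l$ are the Hermitian forms of valid IQCs and $\tau_l\ge0$. It must hold for all complex amplitudes at frequencies in $[0,\omega]$, and with $r=0$ at higher frequencies. For rational multipliers, the generalized KYP lemma~\cite{ih} turns this into a semidefinite program.

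To use~\eqref{eq:mult}, we add a second copy of the nonlinearity to the model, so that $w_1=\phi(y)$ and $w_2=\phi(r)$. The two IQCs are
\[
\sigma_1=L^2|e|^2-|w_1-w_2|^2,\qquad\sigma_2=m_\epsilon|r|^2-|\Psi_2w_2|^2.
\]

\begin{corollary}\label{cor:sdp}
For a loop in class (B), the test with $\sigma_1$, $\sigma_2$, any fixed $p>0$ and $\epsilon=\omega$ is feasible with $\gamma=O(\omega^{3/2})$.
\end{corollary}

\begin{proof}
The number $k:=\norm{H/\Psi_2}_\infty$ is finite. At each frequency, $e=Sr-Hw_2-H(w_1-w_2)$. Convexity of $|\cdot|^2$ gives
\[
|e|^2\le\frac{2|Sr|^2+2k^2|\Psi_2w_2|^2}{1-\varrho}+\frac{\varrho}{L^2}|w_1-w_2|^2.
\]
With $\tau_1=\varrho/(L^2(1-\varrho))$ and $\tau_2=2k^2/(1-\varrho)^2$, this becomes
\[
|e|^2+\tau_1\sigma_1+\tau_2\sigma_2\le\frac{2(|S|^2+k^2m_\epsilon)}{(1-\varrho)^2}|r|^2.
\]
The right-hand side vanishes for $r=0$. For $\epsilon=\omega$, its coefficient is $O(\omega^3)$ uniformly on $[0,\omega]$.
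\end{proof}

\section{Application: Two Tracking Loops}\label{sec:app}

\subsection{The Unbalanced Disk}

The disk model in~\cite[Sec.~V]{ktd} has the form~\eqref{eq:lure} with $\phi=\sin$, and the circle criterion is verified there for the PID controller. Proposition~\ref{prop:sin} shows that the sinusoidal and subharmonic gains from $r$ to $e$ have a slope of exactly 20 dB/decade. This proves the integrator behavior that was anticipated and observed numerically in~\cite{ktd}. It also shows that no admissible controller with further integrators is steeper, although the slope of the linearized sensitivity can be made arbitrarily large. For this plant, the 20 dB/decade found with ZF multipliers is the true slope.

\subsection{A Plant with One Kink}

Let $\dot y=u+|y|$ and $K=3+3/s+1/s^2$. Then $H=s^2/(s+1)^3$ and $\norm H_\infty=2/3^{3/2}<1$, so $K$ is admissible. Both linear modes, $\phi(y)=\pm y$, have a sensitivity of order $\omega^2$.

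On the ramp $r=vt$, the error vanishes for $t\le0$. If $y$ has the sign of $v$ for all $t>0$, then the error has Laplace transform
\[
\frac{-2|v|}{s^3+as^2+3s+1},\qquad a=3-\operatorname{sgn}v.
\]
The energies of $e$, $\dot e$ and $\ddot e$ are then $2v^2/(3a-1)$ times $a$, $1$ and $3$, respectively. Thus $\dot e^2\le\int|\dot e\ddot e|\le\frac{\sqrt{12}}5v^2<v^2$. So $|e(t)|<|v|t$, which confirms the assumed sign of $y$.

It follows that $E(v)/v^2$ equals $4/5$ for $v>0$ and $8/11$ for $v<0$. Theorem~\ref{thm:exact} gives
\[
\lim_{\omega\downarrow0}\frac{\gamma_\omega}{\omega^{3/2}}=\sqrt{\frac{84}{55\pi}}\approx0.697,\qquad
\limsup_{\omega\downarrow0}\frac{\gsub_\omega}{\omega^{3/2}}\le\sqrt{\frac8{5\pi}}\approx0.714.
\]
The loop is positively homogeneous, so the sinusoidal asymptote holds at every fixed amplitude. The linear modes suggest 40 dB/decade, and ZF multipliers certify at most 20. The true slope is 30 dB/decade, and Corollary~\ref{cor:sdp} certifies it.

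\section{Conclusion}\label{sec:concl}

For contracting systems, a finite type $k\ge1$ determines the low-frequency slope of the subharmonic gain up to 10 dB/decade. A statically nonlinear plant under linear control from reference and output has type at most one, which limits the slope to 30 dB/decade. For scalar Lur'e tracking loops that pass the circle criterion, an integral inequality makes this limit uniform over bandwidth-limited sets of controllers. The achievable slopes of these loops are determined by the second differences of the nonlinearity, and two integrators attain them. When the derivative of the nonlinearity has bounded variation, the asymptote follows from the ramp response, and a rational multiplier certifies its slope.

The results rely on global contraction and on gains taken over all amplitudes. For smooth nonlinearities, our lower bounds use amplitudes of order $1/\omega$, so they do not apply to diagrams with a fixed amplitude bound. We have not determined the best constant in~\eqref{eq:minimax}, or the exact subharmonic constant for systems that are not odd.

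\section*{Declaration of AI Use}

This manuscript, including its proofs, was written by an AI system (Claude).

\begin{thebibliography}{99}
\footnotesize
\bibitem{bode} H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{fl} J.~S. Freudenberg and D.~P. Looze, ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~30, no.~6, pp. 555--565, 1985.
\bibitem{pavlov07} A.~Pavlov, N.~van~de Wouw, A.~Pogromsky, M.~Heertjes, and H.~Nijmeijer, ``Frequency domain performance analysis of nonlinearly controlled motion systems,'' in \emph{Proc. 46th IEEE Conf. Decision and Control}, 2007, pp. 1621--1627.
\bibitem{ms} A.~Moreschini and M.~Scandella, ``Frequency response of nonlinear systems: Notions, analysis, and graphical representation,'' arXiv:2604.13842, 2026.
\bibitem{ktd25} J.~P.~J. Krebbekx, R.~T\'oth, and A.~Das, ``Nonlinear bandwidth and Bode diagrams based on scaled relative graphs,'' in \emph{Proc. 64th IEEE Conf. Decision and Control}, 2025.
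\bibitem{ktd} J.~P.~J. Krebbekx, R.~T\'oth, and A.~Das, ``Nonlinear Bode diagrams for MIMO systems via IQCs and the generalized KYP lemma,'' arXiv:2611.39593, 2026.
\bibitem{mr} A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, pp. 819--830, 1997.
\bibitem{zf} G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, no.~1, pp. 89--108, 1968.
\bibitem{ktdc} J.~P.~J. Krebbekx, R.~T\'oth, A.~Das, and T.~Chaffey, ``Amplitude-dependent Bode diagrams via scaled relative graphs,'' arXiv:2603.09382, 2026.
\bibitem{shamma} J.~S. Shamma, ``Performance limitations in sensitivity reduction for nonlinear plants,'' \emph{Syst. Control Lett.}, vol.~17, no.~1, pp. 43--47, 1991.
\bibitem{dl} C.~A. Desoer and C.-A. Lin, ``Tracking and disturbance rejection of MIMO nonlinear systems with PI controller,'' \emph{IEEE Trans. Autom. Control}, vol.~30, no.~9, pp. 861--867, 1985.
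\bibitem{bam} M.~Bin, D.~Astolfi, and L.~Marconi, ``About robustness of control systems embedding an internal model,'' arXiv:2010.08794, 2020.
\bibitem{apm} D.~Astolfi, L.~Praly, and L.~Marconi, ``Nonlinear robust periodic output regulation of minimum phase systems,'' arXiv:2109.06504, 2021.
\bibitem{dahlberg} B.~E.~J. Dahlberg, ``A note on Sobolev spaces,'' in \emph{Proc. Symp. Pure Math.}, vol.~35, part~1, 1979, pp. 183--185.
\bibitem{bm} G.~Bourdaud and Y.~Meyer, ``Fonctions qui op\`erent sur les espaces de Sobolev,'' \emph{J. Funct. Anal.}, vol.~97, no.~2, pp. 351--360, 1991.
\bibitem{oswald} P.~Oswald, ``On the boundedness of the mapping $f\to|f|$ in Besov spaces,'' \emph{Comment. Math. Univ. Carolin.}, vol.~33, no.~1, pp. 57--66, 1992.
\bibitem{bls} G.~Bourdaud, M.~Lanza~de Cristoforis, and W.~Sickel, ``Superposition operators and functions of bounded $p$-variation,'' \emph{Rev. Mat. Iberoam.}, vol.~22, no.~2, pp. 455--487, 2006.
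\bibitem{devore} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{pavlov06} A.~Pavlov, N.~van~de Wouw, and H.~Nijmeijer, \emph{Uniform Output Regulation of Nonlinear Systems}. Birkh\"auser, 2006.
\bibitem{nhds} S.~Vahedi~Noori, B.~Hu, G.~Dullerud, and P.~Seiler, ``Integral quadratic constraints for repeated ReLU,'' arXiv:2603.17137, 2026.
\bibitem{ih} T.~Iwasaki and S.~Hara, ``Generalized KYP lemma: Unified frequency domain inequalities with design applications,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~1, pp. 41--59, 2005.
\end{thebibliography}

\end{document}
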